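\documentclass{article}
\usepackage{amsmath, amsthm, amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{N-1}}
\newcommand{\Len}{\mathcal{L}}
\newcommand{\Cl}{\mathcal{V}}

\begin{document}

\title{Production planning with a nonradial holding cost: a square-root Dini threshold for entire large solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the stochastic production planning problem of \cite{CCP} the holding cost is $|x|^2$, and one feedback is optimal for every storage capacity. The reason is that the equation of the value function has an entire large solution, that is, a positive solution on $\R^N$ which tends to infinity. We determine how much radial symmetry this requires. Let $N\ge2$, $\alpha\ge-1$, and let $\varepsilon(r)$ decrease to zero. We prove that $\Delta u=V(x)g(u)$ has an entire large solution for every locally H\"older $V\ge0$ with $\big||x|^{-\alpha}V(x)-1\big|\le\varepsilon(|x|)$ near infinity if and only if
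\[
\int^\infty\frac{\sqrt{\varepsilon(r)}}{r}\,dr<\infty .
\]
Here $g$ belongs to a class of nearly linear functions which fail the Keller--Osserman condition; it contains $s\log^\kappa(1+s)$ for $0\le\kappa\le2$. For $-2<\alpha<-1$ no rate of decay is needed. For every $\alpha>-2$ the same integral governs the positive Liouville property of $\Delta u=Vu$. If it converges, there is a different positive solution for each direction at infinity. If it diverges, there is a $V$ in the class with only one positive solution, up to a factor. We also answer the two radial problems posed in \cite{CCP}.
\end{abstract}

\section{Introduction}

Stochastic production planning with one good was studied in \cite{BS}. Canepa, Covei and Pirvu \cite{CCP} treated $N$ goods with holding cost $|x|^2$, production being stopped when the inventory leaves a ball. They reduced the Hamilton--Jacobi--Bellman (HJB) equation to $\Delta u=\sigma^{-4}|x|^2u$, solved it by a power series, and found that the optimal feedback does not depend on the radius of the ball. This last property holds because the balls are the sublevel sets of one entire large solution. Their final section turns to the existence of such solutions for equations of the form
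\begin{equation}\label{main}
\Delta u=V(x)g(u)\quad\text{in }\R^N ,
\end{equation}
where $g$ fails the Keller--Osserman condition.

For radial $V$, $N\geq 3$ and $g(s)=s^\gamma$, $0<\gamma\le1$, Lair and Wood \cite{LW} showed that an entire large solution exists exactly when $\int^\infty rV\,dr=\infty$. The question since then has been how radial $V$ must be. Let $\underline V(r)$ and $V_{\rm osc}(r)$ be the minimum and the oscillation of $V$ on $|x|=r$. Lair \cite{L1} extended the result under the condition
\[
\int_0^\infty r\,V_{\rm osc}(r)\exp\Big(\int_0^r s\underline V(s)\,ds\Big)dr<\infty .
\]
For $\underline V=r^2$ this asks that $rV_{\rm osc}\exp(r^4/4)$ be integrable. El Mabrouk and Hansen \cite{EH} weakened the condition when $\gamma<1$, and showed that some condition is needed. Other nonlinearities and operators are treated, again for asymptotically radial weights, in \cite{L2} and \cite{SZS}.

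A parallel literature concerns the cone of positive solutions of $\Delta u=Vu$. It is described for radial potentials by Nakai \cite{Na} and Murata \cite{Mu}, and \cite{Mu} also covers short-range perturbations. In the plane, Tada \cite{Ta} proved that the number of extremal rays at an isolated singularity is not changed when a radial potential is perturbed by $O(|x|^{-2})$. Nakai and Tada \cite{NT} built arbitrarily large nonradial potentials with a single ray.

In this paper we find the exact threshold for both questions, when $V$ is asymptotic to a radial profile of power type and $g$ is nearly linear (hypotheses (Q) and (G) below). It is a square-root Dini condition on the \emph{relative} deviation of $V$ from the profile. For the cost of \cite{CCP}, every perturbation of size $|x|^2(\log|x|)^{-\kappa}$ with $\kappa>2$ preserves the existence of entire large solutions. For $\kappa=2$ there is a smooth perturbation which destroys all of them, and which leaves the linear equation with a single positive solution. The threshold refers to the class of all weights with a given deviation; it is not a test for an individual weight. The powers $g(s)=s^\gamma$ with $\gamma<1$ are not covered.

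The proofs compare a transform of $u$ with lengths in the Agmon metric $V|dx|^2$ (see \cite{Ag}). A path whose relative excess of length is $\varepsilon$ can turn by an angle of order $\sqrt\varepsilon$, as in the regularity theory of almost minimal curves \cite{Mo}. If these angles are summable over the dyadic shells, each direction can be controlled from a distant boundary, and the lemma of Knaster, Kuratowski and Mazurkiewicz \cite{KKM} gives boundary data which serve all directions at once. If they are not summable, we build a sequence of weak lenses which steers the maximum of every solution into one direction.

The paper is arranged as follows. Section \ref{sec2} sets up the model. Section \ref{sec3} states the results, applies them to the model and develops the estimates. Section \ref{sec4} deals with the Schr\"odinger equation and with the problems posed in \cite{CCP}. The three main theorems are proved in the appendix.

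\section{The model}\label{sec2}

A factory produces $N\ge2$ goods. As in \cite{CCP}, the inventory $y(t)\in\R^N$ and the production rate $p(t)\in\R^N$ are measured as deviations from target levels, and
\begin{equation}\label{sde}
dy(t)=p(t)\,dt+\sigma\,dw(t),\qquad y(0)=x ,
\end{equation}
where $w$ is an $N$-dimensional Brownian motion and $\sigma>0$. The \emph{warehouse} is a bounded open set $D\ni x$, and production stops at the exit time $\tau$ of $y$ from $D$. A production rate is admissible if it is progressively measurable, $\tau<\infty$ almost surely, and $\mathbb E\int_0^\tau|p|^2dt<\infty$.

\subsection{The Objective}

By a \emph{weight} we mean a nonnegative, locally H\"older continuous function on $\R^N$. Given a weight $V$, the holding cost, and an exit cost $\Psi\in C(\partial D)$, the factory minimizes
\[
J(p)=\mathbb E\Big[\int_0^\tau\big(|p(t)|^2+V(y(t))\big)dt+\Psi(y(\tau))\Big]
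\]
over admissible $p$. In \cite{CCP}, $V=|x|^2$, $\Psi=0$ and $D$ is the ball $B_R=\{|x|<R\}$. We ask for which $V$ a single feedback is still optimal in a family of warehouses which grow to fill the space.

\section{The Methodology}\label{sec3}

The HJB equation for the value function $z$ is
\begin{equation}\label{hjb}
\frac{\sigma^2}2\Delta z-\frac14|\nabla z|^2+V=0 .
\end{equation}
The substitution $z=-2\sigma^2\log u$ turns it into
\begin{equation}\label{lin}
\Delta u=\lambda V(x)u ,
\end{equation}
with $\lambda=\sigma^{-4}$. We study the more general equation (\ref{main}). All solutions are classical.

\subsection{The Equation of the Value Function}

The radial profile will be $q(|x|)^2$, where $q$ satisfies the following hypothesis.
\begin{itemize}
\item[(Q)] $q\in C^1(0,\infty)$ is positive, and $f(r)=rq(r)$ satisfies $a\le rf'(r)/f(r)\le b$ for some constants $0<a\le b<\infty$.
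\end{itemize}
We set $S(r)=\int_0^rq$, so that $f/b\le S\le f/a$. The main example is $q^2=r^\alpha$ with $\alpha>-2$, for which $a=b=1+\alpha/2$.

A \emph{modulus} is a nonincreasing function $\varepsilon:[0,\infty)\to(0,\frac12]$ which tends to zero. We denote by $\Cl(q,\varepsilon)$ the class of weights such that
\[
\Big|\frac{V(x)}{q(|x|)^2}-1\Big|\le\varepsilon(|x|)\quad\text{for all large }|x| .
\]
No bound on derivatives of $V$ is imposed. The threshold is
\begin{equation}\tag{D}
\int_1^\infty\frac{\sqrt{\varepsilon(r)}}r\,dr<\infty .
\end{equation}
With $G(s)=\int_0^sg$, the hypothesis on the nonlinearity is:
\begin{itemize}
\item[(G)] $g:[0,\infty)\to[0,\infty)$ is nondecreasing and locally Lipschitz, and
\[
\liminf_{s\to\infty}\frac{g(s)}s>0,\qquad \limsup_{s\to\infty}\frac{sg(s)}{G(s)}\le2,\qquad \int^\infty\frac{ds}{\sqrt{G(s)}}=\infty .
\]
\end{itemize}
It holds for $\lambda s$, $\lambda>0$, and for $s\log^\kappa(1+s)$, $0\le\kappa\le2$. Let $\Phi$ be a primitive of $(2G)^{-1/2}$ near infinity.

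\begin{theorem}\label{exist}
Assume (Q) and (D), and let $V\in\Cl(q,\varepsilon)$.
\begin{itemize}
\item[(i)] If $g$ satisfies (G), then for every sufficiently large $u_0$ equation (\ref{main}) has an entire large solution with $u(0)=u_0$ and
\[
\lim_{|x|\to\infty}\frac{\Phi(u(x))}{S(|x|)}=1 .
\]
\item[(ii)] For every $\lambda>0$ and $\xi\in\Sp$, equation (\ref{lin}) has a positive entire solution $u_\xi$ with
\[
\lim_{r\to\infty}\frac{\log u_\xi(r\xi)}{S(r)}=\sqrt\lambda,\qquad
\limsup_{r\to\infty}\frac{\log u_\xi(r\omega)}{S(r)}<\sqrt\lambda\quad(\omega\in\Sp\setminus\{\xi\}).
\]
In particular the functions $u_\xi$ are linearly independent.
\end{itemize}
\end{theorem}

\begin{theorem}\label{counter}
Assume (Q), and let $\varepsilon$ be a modulus for which (D) fails. Let $V_0$ be a weight equal to $q(|x|)^2$ for large $|x|$. There is $\beta\in C^\infty(\R^N)$ with $|\beta(x)|\le\varepsilon(|x|)$ such that $V=(1+\beta)V_0$ has the following properties.
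\begin{itemize}
\item[(i)] For every $\lambda>0$, equation (\ref{lin}) has exactly one positive entire solution with $u(0)=1$.
\item[(ii)] Suppose that $a\ge\frac12$. Then the solutions in (i) have infimum zero. Moreover, if $g$ satisfies (G), no solution of $\Delta u=Vg(u)$ defined outside a compact set tends to infinity as $|x|\to\infty$.
\end{itemize}
\end{theorem}

The restriction $a\ge\frac12$ is not an artifact of the proof.

\begin{theorem}\label{narrow}
Assume (Q) with $b<\frac12$, and (G). For every modulus $\varepsilon$ and every $V\in\Cl(q,\varepsilon)$, equation (\ref{main}) has an entire large solution.
\end{theorem}

The proofs are in the appendix. For powers, the three theorems give a complete answer.

\begin{corollary}
Let $q(r)^2=r^\alpha$ with $\alpha>-2$, let $\varepsilon$ be a modulus and let $g$ satisfy (G).
\begin{itemize}
\item[(i)] Equation (\ref{main}) has an entire large solution for every $V\in\Cl(q,\varepsilon)$ if and only if $\alpha<-1$ or (D) holds.
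\item[(ii)] The equation $\Delta u=Vu$ has two nonproportional positive entire solutions for every $V\in\Cl(q,\varepsilon)$ if and only if (D) holds.
\end{itemize}
\end{corollary}

\subsection{Verification}\label{ver}

Let $u\in C^2(\overline D)$ be a solution of (\ref{lin}) with $\lambda=\sigma^{-4}$, positive on $\overline D$, and suppose that $z=-2\sigma^2\log u$ equals $\Psi$ on $\partial D$. Apply It\^o's formula to $z(y)$ up to time $\tau\wedge t$, use (\ref{hjb}), and let $t\to\infty$. For every admissible $p$ this gives
\[
J(p)=z(x)+\mathbb E\int_0^\tau\Big|p(t)+\frac12\nabla z(y(t))\Big|^2dt .
\]
The feedback $\bar p=-\frac12\nabla z=\sigma^2\nabla\log u$ is bounded and locally Lipschitz in $D$, so it defines an admissible control through (\ref{sde}). Hence it is optimal, and $z$ is the value function.

\subsection{Optimal Control}

\begin{corollary}
Let $q(r)=r$ and let $\varepsilon$ be a modulus.
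\begin{itemize}
\item[(i)] Assume (D), and let $V\in\Cl(q,\varepsilon)$, $\sigma>0$. There are a feedback $\bar p$ on $\R^N$ and nested warehouses $D_R$, $R>0$, with
\[
B_{(1-o(1))R}\subset D_R\subset B_{(1+o(1))R}\quad(R\to\infty),
\]
such that $\bar p$ is optimal in every $D_R$ for $\Psi=0$. The optimal cost from the origin is $R^2$.
\item[(ii)] If (D) fails, there is a smooth $V\in\Cl(q,\varepsilon)$ with the following property. For each $\sigma>0$, along any exhaustion of $\R^N$ by smooth warehouses with smooth exit costs, the optimal feedbacks converge locally uniformly, and the limit depends neither on the warehouses nor on the exit costs.
\end{itemize}
\end{corollary}

\begin{proof}
(i) Theorem \ref{exist} gives a solution of (\ref{lin}) with $u(0)=1$ and $2\sigma^2\log u\sim|x|^2$. Take $D_R=\{2\sigma^2\log u<R^2\}$ and $z=R^2-2\sigma^2\log u$, and use Subsection \ref{ver}.

(ii) Take $V_0=|x|^2$ in Theorem \ref{counter}. The feedbacks are $\sigma^2\nabla\log u_n$, where $u_n$ solves a Dirichlet problem for (\ref{lin}). By Harnack's inequality, $u_n/u_n(0)$ is precompact in $C^1_{\rm loc}$. By Theorem \ref{counter}(i) it has only one limit point.
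\end{proof}

The conclusion of (ii) is impossible under (D). Indeed, each of the feedbacks $\sigma^2\nabla\log u_\xi$ is then optimal in every ball for a suitable exit cost, and this cost can be approximated by smooth ones.

\subsection{Asymptotic Analysis}

This subsection contains the four lemmas on which the theorems rest. We assume (Q) and (G).

First we normalize $g$. Choose $s_0>0$ with $\inf_{s\ge s_0}g(s)/s>0$, and replace $g$ on $[0,s_0]$ by $g(s_0)s/s_0$. For $s\ge s_0$ this changes $G$ by a constant. So (G) persists, $\Phi$ is changed at infinity by a factor $1+o(1)$, and solutions with $u\ge s_0$ are not affected. A linear $g$ is not changed at all. \emph{In this subsection and in the appendix, $g$ is normalized.} Thus $g(s)\ge cs$ and $sg(s)\le CG(s)$ for all $s>0$, and
\[
\Phi(s)=\int_{s_0}^s\frac{dt}{\sqrt{2G(t)}}
\]
is an increasing $C^2$ diffeomorphism of $(0,\infty)$ onto $\R$. If $u$ is a positive solution of $\Delta u=Vg(u)$, then $v=\Phi(u)$ satisfies
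\begin{equation}\label{eik}
\nu\,\Delta v+|\nabla v|^2=V,\qquad 0<\nu=\frac{\sqrt{2G(u)}}{g(u)}\le\sqrt{\frac{2u}{g(u)}}\le\nu_0 .
\end{equation}
We keep the notation $v=\Phi(u)$ throughout. In this subsection the constants depend only on $N,a,b,g$. For $g(s)=\lambda s$ they are uniform on compact sets of $\lambda>0$.

The first lemma is a pointwise relative of Julin's Harnack inequality \cite{Ju}. Its proof uses the familiar device of selecting a worst point (compare \cite{PQS}).

\begin{lemma}\label{grad}
If $u$ is a positive solution in $B_d(x_0)$ and $V\le Q^2$ there, then $|\nabla v(x_0)|\le C(Q+1/d)$.
\end{lemma}

\begin{proof}
If $u\ge0$ and $0\le\Delta u\le H$ on a closed ball with center $x_1$ and radius $\varrho$, then $u$ is a nonnegative harmonic function minus a Green potential, and therefore
\begin{equation}\label{harm}
|\nabla u(x_1)|\le C_N\big(u(x_1)/\varrho+H\varrho\big).
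\end{equation}
Let $L=4C_N$ and $\ell(s)=s/\sqrt{2G(s)}$. The function $\ell$ is bounded. We claim that there is $W>1$ such that
\begin{equation}\label{W}
\frac{\Phi(Ws)-\Phi(s)}{\ell(s)}=\int_1^W\sqrt{\frac{G(s)}{G(ts)}}\,dt\ge L\quad\text{for all }s>0 .
\end{equation}
If $s$ is small enough or large enough, then $G(ts)\le4t^2G(s)$ for $1\le t\le\exp(2L)$, by linearity or by (G) respectively. So any $W\ge\exp(2L)$ works for these $s$. On the remaining compact set of $s$ we use $\Phi(\infty)=\infty$.

We may assume that $u$ is positive and $C^2$ on the closed ball, and that $\nabla v(x_0)\ne0$. Let $x_1$ maximize $(d-|x-x_0|)|\nabla v(x)|$. Put
\[
d_1=d-|x_1-x_0|,\quad \Gamma=|\nabla v(x_1)|,\quad s=u(x_1),\quad \varrho=\frac{L\ell(s)}{2\Gamma}.
\]
Then $d|\nabla v(x_0)|\le d_1\Gamma$, and $|\nabla v|\le2\Gamma$ on $B_{d_1/2}(x_1)$. If $\varrho>d_1/2$, then $d_1\Gamma\le L\ell(s)\le C$ and we are done. Otherwise $v\le v(x_1)+L\ell(s)$ on $B_\varrho(x_1)$, so $u\le Ws$ there by (\ref{W}). Now (\ref{harm}) gives
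\[
\frac{\Gamma s}{\ell(s)}=|\nabla u(x_1)|\le\frac{\Gamma s}{2\ell(s)}+\frac{C_NLQ^2g(Ws)\ell(s)}{2\Gamma}.
\]
Hence $|\nabla v(x_0)|^2\le\Gamma^2\le CQ^2sg(Ws)/G(s)\le CQ^2$. In the last step we used $tg(t)\le CG(t)$, which also implies $G(Ws)\le W^CG(s)$.
\end{proof}

An \emph{index} is a locally Lipschitz function $\mu$ on $\R^N\setminus\{0\}$ such that
\[
\tfrac12q(|x|)\le\mu(x)\le2q(|x|),\qquad|\nabla\mu(x)|\le(b+2)\,q(|x|)/|x| .
\]
For example, $q(|x|)$ is an index. The length of a rectifiable path is $\Len(\gamma)=\int_\gamma\mu\,ds$. The next lemma is a local form of the square-root rate for vanishing viscosity \cite{CL}.

\begin{lemma}\label{metric}
There is $C_0$ with the following property. Let $\mu$ be an index, $K\ge4$, $R>0$, $\eta\ge0$, and
\[
A=\{R/K\le|x|\le R\},\qquad A^*=\{R/(2K)<|x|<2R\}.
\]
Suppose that $|\sqrt V-\mu|\le\eta q$ on $A^*$ and that $E:=K^{C_0}\big(\eta+f(R)^{-1/2}\big)\le1$.
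\begin{itemize}
\item[(a)] If $u$ is a positive solution in $A^*$, then for every path $\gamma$ in $A$ from $x$ to $y$,
\[
v(y)-v(x)\le(1+E)\Len(\gamma)+Ef(R).
\]
\item[(b)] If $u$ is positive and continuous on $A$ and a solution in its interior, then from every $x\in A$ there is a path $\gamma$ in $A$ to some $y\in\partial A$ with
\[
v(y)-v(x)\ge\Len(\gamma)-Ef(R).
\]
\end{itemize}
\end{lemma}

\begin{proof}
In this proof $O(\cdot)$ hides factors bounded by a fixed power of $K$, and $C_0$ is chosen last. Put $Q=q(R)$, $h=Rf(R)^{-1/2}$ and $\eta'=\eta+f(R)^{-1/2}\le K^{-C_0}$. On $A^*$ both $q/Q$ and $Q/q$ are $O(1)$. Also
\[
1/R\le Q,\qquad h/R\le\eta',\qquad Qh\le\eta'f(R),\qquad Q/h\le\eta'Q^2 .
\]

(a) By Lemma \ref{grad}, $v$ has Lipschitz constant $O(Q)$ on the annulus $A'=\{3R/(4K)\le|x|\le3R/2\}$. Let
\[
\tilde v(z)=\min_{z'\in A'}\big\{v(z')+Q|z-z'|^2/h\big\}.
\]
For $z\in A$ a minimizer $z'$ satisfies $|z-z'|=O(h)$. So it is interior to $A'$, and $|\tilde v(z)-v(z)|=O(Qh)$. At $z'$ we have $\nabla v=2Q(z-z')/h$ and $\Delta v\ge-2NQ/h$. By (\ref{eik}),
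\[
2Q|z-z'|/h\le\big(V(z')+2N\nu_0Q/h\big)^{1/2}\le(1+O(\eta'))\mu(z).
\]
The Lipschitz function $\tilde v$ is touched from above at $z$ by a paraboloid whose slope is the left side. Hence its derivative along $\gamma$, with respect to arc length, is almost everywhere at most $(1+O(\eta'))\mu$. Integration gives (a).

(b) For $z\in A$ let $\psi(z)$ be the least length $\Len$ of a path in $A$ from $x$ to $z$. Then $\psi=O(f(R))$. Extend $\psi$ off $A$ so that it is constant along rays, and let $\psi_h$ be its mollification at scale $h$. On $A$,
\[
|\psi_h-\psi|=O(Qh),\qquad|\nabla\psi_h|\le(1+O(\eta'))\mu,\qquad|\Delta\psi_h|=O(Q/h).
\]
Let $0<t<1$. At an interior maximum of $v-(1-t)\psi_h$, equation (\ref{eik}) would give $V\le((1-t)^2+O(\eta'))V$. This is impossible for a suitable $t=O(\eta')$. So the maximum over $A$ is attained at some $y\in\partial A$. Comparing the values at $x$ and $y$, we get $v(y)-v(x)\ge\psi(y)-O(\eta')f(R)$.
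\end{proof}

Next we describe the indices to be used. Write
\[
r_k=2^k,\qquad f_k=f(r_k),\qquad S_k=S(r_k),\qquad A_k=\{r_{k-1}\le|x|\le r_{k+1}\},
\]
so that $2^a\le f_{k+1}/f_k\le2^b$. Fix a unit vector $e$, and let $\vartheta(x)\in[0,\pi]$ be the angle between $x$ and $e$. Fix $\zeta\in C_c^\infty(1,2)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[\frac54,\frac74]$. Fix a smooth nondecreasing function $\Xi$ with $\Xi'=1$ on $[-1,1]$ and $\Xi'=0$ outside $[-2,2]$.

Given numbers $0\le\delta_k\le\delta_*$ and $\varphi_{k+1}\in[2\delta_k,\pi]$, put
\begin{equation}\label{phase}
\begin{split}
\rho(r,\vartheta)&=S(r)+\sum_{k:\,\delta_k>0}f_k\delta_k^2\,\zeta\Big(\frac r{r_k}\Big)\,\Xi\Big(\frac{\vartheta-\varphi_{k+1}}{\delta_k}\Big),\\
\mu&=\big(\rho_r^2+r^{-2}\rho_\vartheta^2\big)^{1/2},
\end{split}
\end{equation}
and regard $\mu$ as a function of $x$ through $r=|x|$, $\vartheta=\vartheta(x)$. We call the $k$th term a \emph{lens}. For $r_k\le r\le r_{k+1}$ we have $\rho_r=(1+O(\delta_k^2))q$ and $\rho_\vartheta/r=O(\delta_k)q$. Differentiating once more, we find on this shell
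\begin{equation}\label{size}
|\mu^2/q^2-1|\le C_*\delta_k^2,\qquad|\nabla(\mu/q)|\le C_*\delta_k/r .
\end{equation}
Thus $\mu$ is an index, and $\rho_r\ge q/2$, if $\delta_*\le 1$ is small. If all $\delta_k$ vanish, then $\mu=q$; only this case is needed for Theorems \ref{exist} and \ref{narrow}.

A \emph{crossing} is a path $\gamma$ in $A_k$ from a point $r_k\omega$ to a point $r_{k+1}\omega'$, where $\omega,\omega'\in\Sp$. Its \emph{excess} is $X=\Len(\gamma)-(S_{k+1}-S_k)$. A lens changes the index by a relative amount $\delta_k^2$, but it deflects crossings of small excess by an angle of order $\delta_k$.

\begin{lemma}\label{lens}
Let $\mu$ be given by (\ref{phase}). The constants below, like $\delta_*$ and $C_*$, do not depend on $g$.
\begin{itemize}
\item[(a)] Every crossing has $X\ge0$. Every point $r_{k+1}\omega'$ is the end of a crossing with $X=0$.
\item[(b)] If $\mu=q$ on $A_k$ and $X\le f_k$, the angle between $\omega$ and $\omega'$ is at most $C\sqrt{X/f_k}$.
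\item[(c)] There is $c_1\in(0,1]$ such that, if $X\le f_k$ and $\vartheta(\omega')\le\varphi_{k+1}$, then
\[
\vartheta(\omega)\le\varphi_{k+1}-c_1\delta_k+C\sqrt{X/f_k}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
The map $x\mapsto(r,\vartheta)$ into the half-plane with metric $dr^2+r^2d\vartheta^2$ does not increase lengths. Parametrize the image of a crossing by arc length, with unit tangent $T$, and let $Z=\nabla\rho/\mu$, a unit vector field on the half-plane. Since $\rho=S$ for $r=r_k$ and $r=r_{k+1}$,
\begin{equation}\label{excess}
\frac12\int\mu|T-Z|^2ds=\int(\mu-\nabla\rho\cdot T)\,ds\le X .
\end{equation}
In particular $X\ge0$. Now follow $-Z$ from $(r_{k+1},\vartheta(\omega'))$ until $r=r_k$. The angle does not increase, because $\rho_\vartheta\ge0$. It stays nonnegative, because $\rho_\vartheta=0$ for $\vartheta\le\varphi_{k+1}-2\delta_k$. Drawn in a meridian half-plane through $\omega'$ and reversed, this curve is a crossing with $X=0$. This proves (a).

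If $X\le f_k$, the crossing has Euclidean length at most $Cr_k$. By (\ref{excess}) and the Cauchy--Schwarz inequality, $\int|T-Z|r^{-1}ds\le\kappa:=C\sqrt{X/f_k}$. So for $s_1<s_2$,
\begin{equation}\label{drift}
\Big|\vartheta(s_2)-\vartheta(s_1)-\int_{s_1}^{s_2}\frac{\rho_\vartheta}{r^2\mu}\,ds\Big|\le\kappa .
\end{equation}
Taking $\rho=S$ and $e=\omega$ gives (b).

For (c) write $\varphi=\varphi_{k+1}$, $\delta=\delta_k$. By (\ref{drift}), $\vartheta(\omega)-\kappa\le\vartheta(s)\le\varphi+\kappa$ along the whole path. If $\kappa\ge\delta$, or if $\vartheta(\omega)-\kappa\le\varphi-\delta$, it follows that $\vartheta(\omega)\le\varphi-\delta+2\kappa$. Otherwise the path stays in $|\vartheta-\varphi|\le\delta$. The integrand in (\ref{drift}) is then at least $c\delta/r_k$ where $\frac54r_k\le r\le\frac74r_k$, and it is nonnegative elsewhere. Hence $\vartheta(\omega')-\vartheta(\omega)\ge c_1\delta-\kappa$.
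\end{proof}

The last lemma follows a near-maximum of a solution outwards. Put
\[
M_k=\max_{|x|=r_k}v,\qquad d_k(\omega)=M_k-v(r_k\omega)\ge0 .
\]

\begin{lemma}\label{chain}
There are $c_0,c_0'>0$ with the following property. Let $\mu$ be given by (\ref{phase}), and let $u$ be a positive solution in $\{r_{l-2}<|x|<r_{n+1}\}$. Suppose that for $l\le k<n$
\begin{gather*}
M_{k-1}\le M_k,\qquad E_k:=\eta_k+f_k^{-1/2}\le c_0',\\
|\sqrt V-\mu|\le\eta_kq\quad\text{on }\{r_{k-2}<|x|<r_{k+2}\}.
\end{gather*}
Then, for these $k$,
\begin{equation}\label{up}
M_{k+1}\le M_k+S_{k+1}-S_k+CE_kf_k .
\end{equation}
Moreover, every $\omega_l$ with $d_l(\omega_l)\le c_0f_l$ starts a \emph{chain} $\omega_l,\dots,\omega_n$, in which $r_k\omega_k$ is joined to $r_{k+1}\omega_{k+1}$ by a crossing of excess $X_k\le f_k$, and
\begin{align}
v(r_{k+1}\omega_{k+1})&\ge v(r_k\omega_k)+S_{k+1}-S_k+X_k-CE_kf_k,\label{low}\\
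X_k+d_{k+1}(\omega_{k+1})&\le d_l(\omega_l)+C\sum_{j=l}^kE_jf_j .\label{def}
\end{align}
The chain also exists if $u$ is a solution only for $|x|<r_n$, positive and continuous up to $|x|=r_n$, provided that (\ref{up}) is known for $k=n-1$ with a constant depending only on $N,a,b,g$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{metric}(a) on $A_k$ to a crossing with $X=0$ which ends at a maximum point of $v$ on $|x|=r_{k+1}$. This gives (\ref{up}).

Choose $c_0\le\frac12$ so that every path from $|x|=r_k$ to $|x|=r_{k-1}$ has $\Len\ge2c_0f_k$. Suppose that $d_k(\omega_k)\le c_0f_k$, and apply Lemma \ref{metric}(b) on $A_k$ at $x=r_k\omega_k$. If $|y|=r_{k-1}$, then
\[
(2c_0-CE_k)f_k\le v(y)-v(x)\le M_k-v(x)\le c_0f_k ,
\]
which is false for small $c_0'$. So the path is a crossing, and (\ref{low}) holds. Subtracting (\ref{low}) from (\ref{up}), we get
\[
X_k+d_{k+1}(\omega_{k+1})\le d_k(\omega_k)+2CE_kf_k .
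\]
For small $c_0'$ the right side is at most $\min\{f_k,c_0f_{k+1}\}$. So the construction continues, and (\ref{def}) follows by induction.
\end{proof}

\section{Other Applications}\label{sec4}

With $q=1$, equation (\ref{lin}) is the stationary Schr\"odinger equation for a long-range potential, at an energy below the spectrum. The equation $\Delta u=u$ has the positive solutions $\exp(\xi\cdot x)$, $\xi\in\Sp$. Theorems \ref{exist} and \ref{counter} show when this family survives a perturbation.

\begin{corollary}
Let $N\ge2$, and consider $\Delta u=Vu$ for weights such that $|V(x)-1|\le(\log|x|)^{-\kappa}$ for large $|x|$. If $\kappa>2$, there is always a linearly independent family of positive entire solutions indexed by $\Sp$, and there is an entire large solution. If $0<\kappa\le2$, there is a smooth positive $V$ for which the positive entire solutions form a single ray and have infimum zero.
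\end{corollary}

We turn to Problems 4.1 and 4.2 of \cite{CCP}. They ask for positive radial solutions of $\Delta u=V(|x|)g(u)$ in $\R^N\setminus\{0\}$ which tend to infinity at the origin. In the first problem the solution should decrease and then increase to infinity. In the second it should decrease to zero. Theorem \ref{counter}(ii) shows that solutions tending to infinity can disappear under an asymptotically negligible loss of symmetry. In the radial setting, both problems can be decided by ordinary differential equations, without (Q) or (G).

\begin{theorem}
Let $g\in C^1[0,\infty)$ be nonnegative, nondecreasing and not identically zero, with $\int^\infty G^{-1/2}=\infty$. Let $V\in C[0,\infty)$ be nonnegative, with
\begin{equation}\label{div}
\int_0^\infty t^{1-N}\int_0^ts^{N-1}V(s)\,ds\,dt=\infty .
\end{equation}
For $N\ge2$ the first problem has a solution. For $N\ge3$ the second has a solution if and only if $g(0)=0$. For $N=2$ the second has no solution if $V$ has compact support, a case which (\ref{div}) allows.
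\end{theorem}

\begin{proof}
In the variable $t=\int_1^rs^{1-N}ds$, which tends to $-\infty$ as $r\to0$, the equation is $\ddot u=r^{2N-2}Vg(u)$. So $u$ is convex in $t$. If we continue a positive solution in a direction in which it does not decrease, then $\dot u^2\le C+CG(u)$ while $r$ stays in a compact subset of $(0,\infty)$. By the condition on $G$, it cannot blow up there.

For the first problem, choose $r_*,s_*>0$ with $V(r_*)g(s_*)>0$, and solve with $u(r_*)=s_*$, $u'(r_*)=0$. The solution exists on $(0,\infty)$, with $u'<0$ before $r_*$ and $u'>0$ after $r_*$. Convexity in $t$ gives $u\to\infty$ as $r\to0$. For $r\ge r_*+1$,
\[
r^{N-1}u'(r)\ge g(s_*)\int_{r_*}^rs^{N-1}V\,ds\ge c\int_0^rs^{N-1}V\,ds ,
\]
so $u\to\infty$ as $r\to\infty$ by (\ref{div}).

For the second problem let $N\ge3$. Every positive solution satisfies $r^{N-1}u'\ge-C+g(0)\int_0^rs^{N-1}V\,ds$ for $r\ge1$. If $g(0)>0$, it therefore tends to infinity. Let $g(0)=0$. On $1<r<n$ there is a solution with boundary values $1$ and $0$, lying between the subsolution $0$ and the supersolution $r^{2-N}$. Letting $n\to\infty$, we obtain a solution with $u(1)=1$ and $0\le u\le r^{2-N}$. It is positive, by uniqueness for the initial value problem. It is convex in $t$ and tends to zero, so $u'<0$. Its continuation to $(0,1)$ is decreasing in $r$ and tends to infinity at the origin.

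Finally, if $N=2$ and $V$ has compact support, then $u=c+c'\log r$ for large $r$. Such a function cannot be positive and tend to zero.
\end{proof}

\section{Appendix}

Positive solutions are subharmonic. So $M_k$ is nondecreasing in $k$ for a solution in a ball centered at the origin.

\subsection{Proof of Theorem \ref{exist}}

We use $\mu=q$ and $\eta_k=\varepsilon(r_{k-2})$. Fix $m$ so large that the hypotheses of Lemma \ref{chain} on $V$ and $E_k$ hold, with $E_k\le1$, for all $k\ge m$. Constants may now depend on $q,\varepsilon,V,m$ as well. They do not depend on $v_0=\Phi(u_0)$ or on the parameters introduced in Step 1.

\medskip\noindent\textbf{Step 1. A family of Dirichlet problems.}
Let $n$ be large and let $\xi_1,\dots,\xi_I\in\Sp$. Let $\Sigma=\{t\in[0,1]^I:\sum t_i=1\}$ and $t_*=\max_it_i$. For $(t,T)\in\Sigma\times\R$, let $u$ solve the equation in $B_{r_n}$ with the boundary values given by
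\begin{equation}\label{data}
v(r_n\omega)=T-f_n\min_i\Big\{1-\frac{t_i}{t_*}+\frac12|\omega-\xi_i|^2\Big\}.
\end{equation}
The solution exists because $0$ is a subsolution and $\Phi^{-1}(T)$ is a supersolution. By the weak and strong maximum principles it is unique and positive, continuous in $(t,T)$, and strictly increasing in $T$. Note that $M_n=T$.

Let us check (\ref{up}) for $k=n-1$. Write $R=r_n$, choose $i$ with $t_i=t_*$, and put, for $R/4\le|x|\le R$,
\[
\psi(x)=T-\frac{f_n}2\Big|\frac x{|x|}-\xi_i\Big|^2-\int_{|x|}^R\Big(1+\kappa+\Lambda\Big(1-\frac{2s}R\Big)_+^2\Big)q(s)\,ds .
\]
By Lemma \ref{grad} we can fix $\Lambda=\Lambda(N,a,b,g)$ so that $\partial_r\psi>|\nabla v|$ on $|x|=R/4$. For $0\le\kappa\le1$ we have $|\nabla\psi|\ge(1+\kappa)q$ and $|\Delta\psi|\le Cq^2/f_n$. Take $\kappa=\varepsilon(R/4)+C'/f_n$ with $C'=C'(N,a,b,g)$ large. Then $|\nabla\psi|^2-\nu_0|\Delta\psi|>V$.

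The minimum of $v-\psi$ is thus attained neither in the interior, by (\ref{eik}), nor on $|x|=R/4$. Since $v\ge\psi$ on $|x|=R$, we have $v\ge\psi$ everywhere. At $r_{n-1}\xi_i$ this gives
\[
M_{n-1}\ge T-(1+\kappa)(S_n-S_{n-1}),
\]
which is (\ref{up}) for $k=n-1$. So chains can be continued up to $|x|=r_n$.

Together with Lemma \ref{grad}, the last inequality gives $T-C(n)\le v(0)\le T$. Hence there is a unique $T=T(t)$ for which $v(0)=v_0$. The function $T(t)$ is bounded and has a closed graph, so it is continuous. We denote the corresponding $v$ by $v_t$. So far (D) has not been used.

\medskip\noindent\textbf{Step 2. Chains keep their direction.}
By (D), $\sum_jE_j^{1/2}<\infty$. Therefore
\[
\theta_k=\sup_{k'\ge k}\ \sum_{j\ge m}2^{-a(k'-j)_+/2}E_j^{1/2}
\]
decreases to zero. We also have $\sum_{j=m}^kE_jf_j\le\theta_kf_k$, and $\theta_kf_k\ge f_k^{3/4}\ge1$.

Consider a chain of $v_t$ which starts at a level $l\ge m$. By (\ref{def}),
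\begin{equation}\label{root}
\Big(\frac{X_k+d_{k+1}(\omega_{k+1})}{f_k}\Big)^{1/2}\le\Big(\frac{d_l(\omega_l)}{f_k}\Big)^{1/2}+C\sum_{j=l}^k2^{-a(k-j)/2}E_j^{1/2}.
\end{equation}
Let $i$ attain the minimum in (\ref{data}) at $\omega_n$, so that
\begin{equation}\label{end}
\frac{d_n(\omega_n)}{f_n}=1-\frac{t_i}{t_*}+\frac12|\omega_n-\xi_i|^2 .
\end{equation}
Up to a constant, the left side of (\ref{root}) bounds $|\omega_{k+1}-\omega_k|$, by Lemma \ref{lens}(b). For $k=n-1$ it also bounds $|\omega_n-\xi_i|$. Summing, we obtain
\begin{equation}\label{angle}
|\omega_k-\xi_i|\le C\big(d_l(\omega_l)/f_k\big)^{1/2}+C\theta_k,\qquad l\le k<n .
\end{equation}

\medskip\noindent\textbf{Step 3. Serving all directions at once.}
By Lemma \ref{grad}, $|v_t-v_0|\le C$ on $\overline B_{r_m}$. So (\ref{up}) gives
\begin{equation}\label{upper}
M_k\le v_0+S_k+C\theta_kf_k,\qquad m\le k<n .
\end{equation}
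Start a chain at a maximum point on $|x|=r_m$. By (\ref{low}), $v_t(r_k\omega_k)\ge v_0+S_k-C\theta_kf_k$. By (\ref{angle}), $|\omega_k-\xi_i|\le C\theta_k$. By Lemma \ref{grad}, $|\nabla v_t|\le Cq(r_k)$ on $|x|=r_k$ for $m\le k<n$. Hence, with a fixed constant $C_1$,
\begin{equation}\label{good}
v_t(r_k\xi_i)\ge v_0+S_k-C_1\theta_kf_k\quad\text{for all }m\le k<n .
\end{equation}
Furthermore $d_n(\omega_n)\le C\theta_nf_n<f_n$ for large $n$. So (\ref{end}) shows that $t_i>0$.

For each $i$, let $F_i$ be the closed set of those $t\in\Sigma$ for which (\ref{good}) holds. We have shown that every $t\in\Sigma$ belongs to some $F_i$ with $t_i>0$. The Knaster--Kuratowski--Mazurkiewicz lemma \cite{KKM} states that closed subsets of a simplex with this property have a common point. For such a point $t$, (\ref{good}) holds for all $i=1,\dots,I$.

\medskip\noindent\textbf{Step 4. Passing to the limit.}
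For (i), take a sequence $(\xi_i)$ which is dense in $\Sp$, and let $I=n\to\infty$. The functions found in Step 3 equal $v_0$ at the origin, and their gradients are locally uniformly bounded by Lemma \ref{grad}. By elliptic estimates, a subsequence converges locally uniformly to $v=\Phi(u)$, where $u$ is a positive entire solution. By (\ref{upper}), (\ref{good}) and density,
\[
|v(r_k\omega)-v_0-S_k|\le C\theta_kf_k\quad\text{for all }\omega\in\Sp,\ k\ge m .
\]
For $r_k\le r\le r_{k+1}$, apply Lemma \ref{metric}(a) to the segments $[r_k\omega,r\omega]$ and $[r\omega,r_{k+1}\omega]$. This gives
\[
|v(r\omega)-v_0-S(r)|\le C\theta_kS(r).
\]
So $v(x)/S(|x|)\to1$, and $v\ge v_0-C$ on $\R^N$. If $u_0$ is large, then $u\ge s_0$ everywhere, and $u$ also solves the equation with the original $g$. This proves (i).

For (ii) we have $v=\lambda^{-1/2}\log u$ up to a constant. Take $I=1$ and $\xi_1=\xi$, and pass to the limit in the same way. Then $v(r\xi)\sim S(r)$. Inequality (\ref{angle}) with $k=l$ becomes
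\[
|\omega-\xi|\le C\big(d_l(\omega)/f_l\big)^{1/2}+C\theta_l .
\]
It holds for every $\omega$, since it is trivial when $d_l(\omega)>c_0f_l$. For fixed $\omega\ne\xi$ it gives $d_l(\omega)\ge c(\omega)f_l$ for large $l$, with $c(\omega)>0$. By (\ref{upper}) and Lemma \ref{metric}(a) on radial segments, $\limsup_{r\to\infty}v(r\omega)/S(r)<1$. Finally, in a finite linear combination of the $u_\xi$, each nonzero term dominates the others on its own ray. This proves the linear independence. \qed

\subsection{Proof of Theorem \ref{counter}}

Let $\bar\delta_k=c\,\varepsilon(r_{k+1})^{1/2}$. Here $c$ is independent of $g$ and so small that $\bar\delta_k\le\delta_*$ and $(C_*+3)\bar\delta_k^2\le\varepsilon(r_{k+1})$. Then $\bar\delta_k$ decreases to zero, and $\sum\bar\delta_k=\infty$ because (D) fails.

\medskip\noindent\textbf{Step 1. A funnel.}
Given $m$, choose $n=n(m)>m$ with
\[
\sum_{k=m}^{n-1}\big(c_1\bar\delta_k-f_k^{-1/5}\big)\ge\pi .
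\]
Set $\varphi_n=\pi$ and, for $k=n-1,\dots,m$,
\[
\varphi_k=\max\Big\{2\bar\delta_m,\ \min\big\{\pi,\ \varphi_{k+1}-c_1\bar\delta_k+f_k^{-1/5}\big\}\Big\}.
\]
Some $\varphi_k$ equals $2\bar\delta_m$, since otherwise $\varphi_m\le0$. Therefore
\[
\varphi_m\le\phi(m):=2\bar\delta_m+\sum_{k\ge m}f_k^{-1/5},\qquad\lim_{m\to\infty}\phi(m)=0 .
\]
Let $\mu$ be given by (\ref{phase}), with $\delta_k=\bar\delta_k$ for $m\le k<n$ and $\delta_k=0$ otherwise. The function $\mu^2/q^2-1$ is a sum of Lipschitz functions with compact supports in the open shells $r_k<|x|<r_{k+1}$. Mollify each of them. By (\ref{size}) we obtain a smooth function $\beta_m$, supported in $r_m<|x|<r_n$, with
\[
|\beta_m(x)|\le\varepsilon(|x|),\qquad\big|q\sqrt{1+\beta_m}-\mu\big|\le f_n^{-1/2}q .
\]
This construction does not depend on $g$.

\emph{Claim.} For each $g$ there are $l_0$ and $C$, independent of $m$, with the following property. Let $l\ge l_0$ and $f_l^2\le f_m$. Let $u$ be a positive solution in $\{r_{l-2}<|x|<r_{n+1}\}$, with $V=(1+\beta_m)q^2$ there and $M_{l-1}\le M_l\le\dots\le M_n$. Then
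\begin{equation}\label{funnel}
\vartheta(\omega)\le C\big(d_l(\omega)/f_l\big)^{1/2}+Cf_l^{-1/4}+\phi(m)\quad\text{for all }\omega\in\Sp .
\end{equation}
For $g(s)=\lambda s$, the numbers $l_0$ and $C$ are uniform on compact sets of $\lambda>0$.

To prove this we may assume $d_l(\omega)\le c_0f_l$. Lemma \ref{chain} applies with $E_k=2f_k^{-1/2}$. It gives a chain from $\omega_l=\omega$ with
\[
X_k\le d_l(\omega)+Cf_k^{1/2}.
\]
For $k\ge m$ this is at most $Cf_k^{1/2}$, because $f_l^2\le f_m$. So the last term in Lemma \ref{lens}(c) is at most $Cf_k^{-1/4}\le f_k^{-1/5}$ if $l_0$ is large. Since $\vartheta(\omega_n)\le\pi=\varphi_n$, downward induction gives $\vartheta(\omega_k)\le\varphi_k$ for $m\le k\le n$. For $l\le k<m$ we have $\mu=q$ on $A_k$. Summing Lemma \ref{lens}(b) over these $k$ gives (\ref{funnel}).

\medskip\noindent\textbf{Step 2. Uniqueness for weights which are radial near infinity.}
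Let $P$ be a weight which is radial and positive for $|x|\ge R_0$. Let $u_1,u_2$ be positive entire solutions of $\Delta u=Pu$, and put $\bar u_i(r)=\int_{\Sp}u_i(r\omega)\,d\omega$. Suppose that both sequences of probability measures
\begin{equation}\label{meas}
u_i(r_l\omega)\,d\omega/\bar u_i(r_l)
\end{equation}
converge weakly to the unit mass at $e$ as $l\to\infty$. We show that $u_1$ and $u_2$ are proportional.

We use the following elementary principle on $(R_0,\infty)$. If $(r^{N-1}z')'\ge0$ wherever $z>0$, and if $z,z'>0$ at some point, then $z>0$ from that point on.

The functions $\bar u_1,\bar u_2$ solve $(r^{N-1}z')'=r^{N-1}Pz$, and they and their derivatives are positive. The principle, applied to $C\bar u_1-\bar u_2$ and $C\bar u_2-\bar u_1$, shows that $\bar u_1/\bar u_2$ stays between two positive constants. The ratio is monotone, since $r^{N-1}$ times the Wronskian is constant. After multiplying $u_2$ by a constant we may thus assume $\bar u_1/\bar u_2\to1$.

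Let $w=u_1-u_2$. For a real spherical harmonic $Y$ with eigenvalue $\kappa\ge0$, put $w_Y(r)=\int w(r\omega)Y(\omega)\,d\omega$. Then
\[
(r^{N-1}w_Y')'=r^{N-1}(P+\kappa r^{-2})w_Y,\qquad w_Y(r_l)=o(\bar u_1(r_l)).
\]
Suppose that $w_Yw_Y'>0$ at some $r>R_0$. Changing the sign of $Y$, we may assume that both factors are positive. The principle applies to $w_Y-c\bar u_1$ for small $c>0$, and this contradicts the second relation. So every $w_Y^2$ is nonincreasing on $(R_0,\infty)$. By Parseval's identity, so is $\int w(r\omega)^2d\omega$. But the derivative of this integral is $2r^{1-N}\int_{B_r}(|\nabla w|^2+Pw^2)\,dx$. Hence $w=0$.

\medskip\noindent\textbf{Step 3. Construction of $V$ and proof of (i).}
Fix $\chi\in C_c^\infty(B_{1/4})$ with $0\le\chi\le1$ and $\chi=1$ on $B_{1/8}$. Starting from $V_0$, we build weights $V_i$ by adding at each stage a bump and then a funnel.

Suppose that $V_{i-1}$ is built. Choose an integer $s=s_i\ge i$ such that $V_{i-1}=q^2$ for $|x|\ge r_s$ and, if $i>1$, $s>n(m_{i-1})+1$. Since $\sum\bar\delta_k=\infty$, there are arbitrarily large $j$ with $\bar\delta_j\ge j^{-2}$. Choose such a $j=j_i$ which also satisfies
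\[
L:=\lfloor\sqrt j\rfloor\ge3,\qquad j-L-1\ge s,\qquad f_s^2\le f_j .
\]
Put
\[
x_i=-r_je,\qquad P_i(x)=V_{i-1}(x)\Big(1+\bar\delta_j^2\,\chi\Big(\frac{x-x_i}{r_j}\Big)\Big)^2 .
\]
Then let $V_i=(1+\beta_m)P_i$, where $m=m_i$ is so large that
\[
m>j+L,\qquad f_{j+L}^2\le f_m,\qquad\phi(m)\le j^{-5},
\]
and that the following holds.
\begin{itemize}
\item[(U)] For $1/i\le\lambda\le i$, any two positive solutions of $\Delta u=\lambda V_iu$ in $B_{r_{n(m)+1}}$ with $u(0)=1$ differ by at most $1/i$ on $B_i$.
\end{itemize}

We must check that (U) holds for all large $m$. If it does not, Harnack's inequality and compactness give $\lambda\in[1/i,i]$ and two different positive entire solutions of $\Delta u=\lambda P_iu$ with $u(0)=1$. Each of them satisfies (\ref{funnel}) for all large $l$, without the term $\phi(m)$. So, outside any fixed neighborhood of $e$,
\[
u(r_l\omega)\le\exp(-cf_l)\max_{|x|=r_l}u\quad\text{for large }l .
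\]
By Lemma \ref{grad}, $u(r_l\omega)$ is comparable to this maximum on a cap of radius $1/f_l$. Hence $\bar u(r_l)\ge cf_l^{1-N}\max_{|x|=r_l}u$, and the measures (\ref{meas}) converge to the unit mass at $e$. By Step 2 the two solutions coincide, which is a contradiction.

The bumps and funnels have disjoint supports which go to infinity. So $V=\lim V_i$ has the form $(1+\beta)V_0$, with $\beta$ smooth and $|\beta(x)|\le\varepsilon(|x|)$. Moreover $V=V_i$ on $B_{r_{n(m_i)+1}}$. Letting $i\to\infty$ in (U) gives the uniqueness in (i). Existence follows from Harnack's inequality, by normalizing positive solutions in large balls.

\medskip\noindent\textbf{Step 4. Proof of (ii).}
Let $a\ge\frac12$. Let $u$ be a positive solution outside a compact set, and suppose that $M_k$ is eventually nondecreasing. We shall prove that
\begin{equation}\label{neg}
v(x_i)<0\quad\text{for all large }i .
\end{equation}

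This implies (ii). Indeed, a solution for the original $g$ which tends to infinity satisfies $u\ge s_0$ near infinity. There it solves the normalized equation, and $v\ge0$. The maximum principle gives $M_k\le\max\{M_{k_0},M_{k+1}\}$ for $k\ge k_0$, with $k_0$ fixed and large, so $M_k$ is eventually nondecreasing. This contradicts (\ref{neg}). For the solutions in (i), we apply (\ref{neg}) to every positive multiple of $u$, and conclude that $u(x_i)\to0$.

Suppose that $v(x_i)\ge0$ for infinitely many $i$. We let $i\to\infty$ through these values, drop $i$ from $s,j,L,m$, and put $l=j+L$. Constants may depend on $u$. By Lemma \ref{grad}, $v(x)\le Cf(|x|)$ for large $|x|$. We use the index
\[
\mu(x)=q(|x|)\Big(1+\bar\delta_j^2\,\chi\Big(\frac{x-x_i}{r_j}\Big)\Big),
\]
which equals $\sqrt V$ for $r_s\le|x|\le r_m$. Since $f_j$ grows exponentially in $j$ and $L\le\sqrt j$, we have $2^{CL}f_l^{1/2}=o(j^{-4}f_j)$ for every fixed $C$.

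Apply Lemma \ref{metric}(a) to a ray, one shell at a time, from radius $r_{s+2}$ to radius $r_l$. The initial value is at most $Cf_s\le Cf_j^{1/2}$, and the errors add up to at most $Cf_l^{1/2}$. Therefore
\begin{equation}\label{ray}
\begin{split}
M_l&\le S_l+Cf_j,\\
v(r_l\omega)&\le S_l+o(j^{-4}f_j)\quad\text{if }\vartheta(\omega)\le\pi/2 ,
\end{split}
\end{equation}
because in the second case the ray misses the bump.

Next apply Lemma \ref{metric}(b) at $x_i$, on the annulus $r_{j-L}\le|x|\le r_l$, with $K=4^L$ and $\eta=0$. We get a path $\gamma$ to a boundary point $y$ such that
\begin{equation}\label{gain}
v(y)\ge\Len(\gamma)-o(j^{-4}f_j).
\end{equation}
If $|y|=r_{j-L}$, then $v(y)\le C2^{-aL}f_j$ while $\Len(\gamma)\ge cf_j$, which contradicts (\ref{gain}). So $|y|=r_l$.

Consider the locally Lipschitz function
\[
\psi(z)=S(|z|)\cos\big(\tfrac12\angle(z,y)\big).
\]
Since $a\ge\frac12$, we have $S\le2f$, and hence $|\nabla\psi|\le q$ almost everywhere. So $\int_\gamma q\,ds\ge\psi(y)-\psi(x_i)$. Here $\psi(y)=S_l$ and $\psi(x_i)=S_j\sin(\vartheta(y)/2)$. Also, $\gamma$ has Euclidean length at least $r_j/8$ inside the ball where $\mu=(1+\bar\delta_j^2)q$. As $\bar\delta_j^2\ge j^{-4}$, we obtain
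\begin{equation}\label{calib}
\Len(\gamma)\ge S_l-\tfrac12S_j\,\vartheta(y)+cj^{-4}f_j .
\end{equation}

By (\ref{gain}), (\ref{calib}) and the first line of (\ref{ray}), $d_l(y/|y|)\le Cf_j$. The bump lies inside $B_{r_{l-2}}$, so (\ref{funnel}) applies and gives
\[
\vartheta(y)\le C2^{-aL/2}+Cf_l^{-1/4}+j^{-5}=o(j^{-4}).
\]
Now (\ref{gain}) and (\ref{calib}) yield $v(y)\ge S_l+(c-o(1))j^{-4}f_j$. This contradicts the second line of (\ref{ray}), and (\ref{neg}) is proved. \qed

\subsection{Proof of Theorem \ref{narrow}}

Step 1 of the proof of Theorem \ref{exist} does not use (D). Together with Lemma \ref{grad}, it gives for every $v_0$ a positive entire solution with $v(0)=v_0$. We use the index $\mu=q$. Since $E_k\to0$, inequality (\ref{low}) along chains started at a maximum point gives
\begin{equation}\label{Mlow}
M_k\ge v_0+(1-o(1))S_k .
\end{equation}
Here and below the terms $o(1)$ are uniform in $v_0$.

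Fix a large $K$, depending only on $b$. Given $x$ with $r=|x|$ large, choose $k$ with $Kr\le r_k<2Kr$, and let $y$ be a maximum point of $v$ on $|y|=r_k$. Identify a plane through $0,x,y$ with $\mathbb C$, so that $x>0$ and $0\le\arg y\le\pi$. Let $\gamma$ be the preimage of the segment $[x^b,y^b]$ under $z\mapsto z^b$.

The angle between $x^b$ and $y^b$ is at most $b\pi<\pi/2$. So, if $K$ is large, $|z|$ increases along $\gamma$, and
\[
|y^b-x^b|\le r_k^b-\tfrac12r^b\cos(b\pi).
\]
By (Q), $q(s)\le f(r)r^{-b}s^{b-1}$ for $s\ge r$, and $f(r)/b\le S(r)$. Therefore
\begin{align*}
\Len(\gamma)-(S_k-S(r))&=\int_\gamma q(|z|)\,\big(|dz|-d|z|\big)\\
&\le\frac{f(r)}{br^b}\big(|y^b-x^b|-r_k^b+r^b\big)\le\big(1-\tfrac12\cos(b\pi)\big)S(r).
\end{align*}
Lemma \ref{metric}(a) and (\ref{Mlow}) now give
\[
v(x)\ge M_k-\Len(\gamma)-o(S(r))\ge v_0+\big(\tfrac12\cos(b\pi)-o(1)\big)S(r).
\]
Thus $u$ is large. With Lemma \ref{grad} on a fixed ball, we also get $v\ge v_0-C$ on $\R^N$, where $C$ does not depend on $v_0$. For large $v_0$ we have $u\ge s_0$, so $u$ solves (\ref{main}) with the original $g$. \qed

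\end{document}
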